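# Coverage and Load Determine the Threshold for Flexible Distributed Computation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Each of $n$ nodes stores every data message independently with probability $p$, and $K\le n$ functions must be computed at distinct nodes, chosen after the data is placed. Song, Srinivasavaradhan and Fragouli showed that communication becomes unnecessary at $p$ of order $\sqrt{\log K/n}$, provided that every function has two inputs, every message feeds boundedly many functions, and $n^{1/2+\Omega(1)}\le K\le n/2$. We remove all three assumptions. For arbitrary input sets, the threshold is the larger of two quantities, one measuring coverage and the other expected load. Outside one explicitly described regime, this formula is exact to a factor $1+o(1)$. In particular, it is exact whenever $K\to\infty$ and the input sets are distinct and of equal, possibly growing, size. For a growing number of distinct pairs with $K/n$ bounded away from one, we express the sharp threshold through the degree sequence. For distinct input sets of fixed size, we also find the limiting success probability when coverage strictly dominates load.

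## I. INTRODUCTION

In wireless distributed computing, nodes often hold whatever data they happened to observe. Moving this data to where it is needed, a step known as data shuffling, can dominate the cost of a computation. Even without control of the placement, a scheduler may still choose which node computes which function, and a good choice can make shuffling unnecessary.

Song, Srinivasavaradhan and Fragouli [1] quantified this effect for $n$ nodes that store each message independently with probability $p$. For $K$ functions of two messages each, they located the threshold at $\sqrt{\log K/n}$, up to constant factors. Their theorem assumes that each message is used by a bounded number of functions, that $K\le n/2$, and that $\sqrt n=o(K^{1-\epsilon})$ for some fixed $\epsilon>0$.

Popular messages change the answer. Consider the common-friends queries of [1], each of which reads the friend lists of two users. Suppose that $n=2t^4$ and that $t$ popular users are each compared with $t^3$ other users, all different. Half of the nodes must then hold a popular list, which requires $p\ge(\log 2-o(1))/t$. This is far above $\sqrt{\log K/n}$. It also exceeds the bound $1/(2t)$ that any single popular list imposes. Groups of functions compete for nodes, and there are exponentially many groups to consider.

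We show that it is enough to check this competition *in expectation*, and to check that no function with the largest number of inputs is left without a node. Our results are as follows.

- For any $K\le n$ functions with arbitrary input sets, these two checks give the threshold. It is sharp under a mild condition, which holds whenever $K\to\infty$ and the input sets are distinct and of equal size (Theorem 1).
- If the largest input sets are distinct, of fixed size and growing in number, and coverage strictly dominates load, the success probability has a double-exponential limit in the critical window (Theorem 2).
- If $K/n$ is bounded away from one, the threshold can be estimated from degrees. For a growing number of distinct pairs the estimate is asymptotically exact, and gives $(\log 2)/t$ in the example above (Theorem 3).

Section II sets up the model, and Section III proves the threshold results. Section IV evaluates the threshold and compares it with a fixed assignment. Section V discusses earlier work.

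## II. PROBLEM FORMULATION

We write $[y]=\{1,\dots,y\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. A *$p$-random* set contains each element of $[m]$ independently with probability $p$.

There are $m$ messages and $n$ nodes. The side information sets $S_1,\dots,S_n$ of the nodes are independent $p$-random sets. A *workload* consists of $K$ functions, $1\le K\le n$, where function $k$ reads a nonempty *input set* $A_k\subseteq[m]$. Input sets may overlap, contain one another or coincide.

A set $S$, or a node holding it, *covers* function $k$ if $A_k\subseteq S$. As in [1], *no shuffling is needed* if the functions can be assigned to distinct nodes that cover them. Bipartite matching finds such an assignment in polynomial time whenever one exists.

For $F\subseteq[K]$, let $N(F)$ be the set of nodes covering some function in $F$. Let $\mu_p(F)$ be the probability that a given node lies in $N(F)$. Call $F$ *deficient* if $|N(F)|<|F|$. By Hall's theorem, no shuffling is needed exactly when no set is deficient.

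We use the following parameters.

- $d=\max_k|A_k|$, and $L=np^d$.
- $\mathcal A$ is the collection of distinct input sets of size $d$, and $\kappa=|\mathcal A|$.
- $r$ is the largest number of functions sharing one input set in $\mathcal A$, and $\rho=\min\{r,\log(2\kappa)\}$.
- $\deg(C)$ is the number of functions $k$ with $C\subseteq A_k$.

For distinct input sets of equal size, $\kappa=K$ and $r=1$. Define

$$p_{\rm cov}=\Big(\frac{\log\kappa}{n}\Big)^{1/d},\qquad p_{\rm load}=\min\Big\{p:\ \mu_p(F)\ge\frac{|F|}{n+1}\ \text{ for all }F\subseteq[K]\Big\},\tag{1}$$

and let $p_*=\max\{p_{\rm cov},p_{\rm load}\}$. By continuity, $0<p_{\rm load}<1$, and some nonempty $F$ attains equality in (1) at $p_{\rm load}$.

Applying (1) to the functions whose input sets contain $C$ gives

$$\deg(C)\le(n+1)p_{\rm load}^{|C|},\qquad\text{and hence}\qquad r\le 2np_{\rm load}^d.\tag{2}$$

We also use a standard inequality [2, Thm. 2.38]: if $h(p)$ is the probability that a $p$-random set has an increasing property, then $h(p^a)\le h(p)^a$ for $a\ge1$. Apply it to the set of messages that a node lacks, with $a=\log(1-p')/\log(1-p)\ge p'/p$. This yields

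$$1-\mu_{p'}(F)\le(1-\mu_p(F))^{p'/p}\qquad(0<p\le p'<1).\tag{3}$$

All limits are as $n\to\infty$, and the workload may depend on $n$ arbitrarily. "With high probability" (w.h.p.) means with probability tending to one. We take $n$ large throughout, and we pass to subsequences when dividing a proof into cases. Implied constants depend only on parameters declared fixed.

## III. FLEXIBLE ASSIGNMENT OF ARBITRARY FUNCTIONS

**Definition 1.** *Let $P(p)$ be the probability that no shuffling is needed, with $P(p)=1$ for $p\ge1$. A sequence $q$ is a* threshold *if $P(p)\to0$ whenever $p/q\to0$, and $P(p)\to1$ whenever $p/q\to\infty$. It is a* sharp threshold *if $P((1-\epsilon)q)\to0$ and $P((1+\epsilon)q)\to1$ for every fixed $\epsilon\in(0,1)$.*

Our main result will follow from Lemmas 1 and 5.

**Theorem 1.** *For every sequence of workloads with $K\le n$, the quantity $p_*=\max\{p_{\rm cov},p_{\rm load}\}$ is a threshold. It is a sharp threshold if*

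$$d+\frac{np_*^d}{\rho}\to\infty.\tag{4}$$

*In particular, it is sharp if $d\to\infty$, or if $r$ is bounded and $\kappa\to\infty$. When $r$ is bounded, (4) is also necessary for $p_*$ to be sharp.*

Since $np_*^d\ge\max\{r/2,\log\kappa\}$, condition (4) fails only if, along a subsequence, $d$ is bounded and $r$, $\log(2\kappa)$ and $np_*^d$ all have the same order. In that regime we determine only the order of the threshold.

### A. Above the Threshold

We prove a bound on the size of deficient sets, which is also useful in the critical window.

**Lemma 1.** *Fix $\epsilon,\alpha\in(0,1)$. If $(1+\epsilon)p_{\rm load}\le p<1$ and $L/\rho\to\infty$, then w.h.p. every deficient set has size at most $\kappa e^{-(1-\alpha)L}$.*

This gives both upper bounds in Theorem 1. Indeed, let $(1+\epsilon)p_*\le p<1$. We have $L/\rho=(p/p_*)^d\,np_*^d/\rho$ and $np_*^d/\rho\ge1/2$. Thus $L/\rho\to\infty$ if (4) holds or if $p/p_*\to\infty$. Also $L\ge(1+\epsilon)\log\kappa$, so with $\alpha=\epsilon/3$ the bound in Lemma 1 is less than one.

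For the rest of this subsection we assume the hypotheses of Lemma 1. In particular, $L\to\infty$. Put

$$\theta=(1+\epsilon)^{-1/2},\qquad\psi(y)=2y-y^2,$$

so that $\theta^2p\ge p_{\rm load}$. To *thin* a set means to keep each of its elements independently with probability $\theta$.

We first construct a rule by which a node, looking only at its own data, divides its capacity into small shares.

**Lemma 2.** *There are a constant $c=c(\epsilon)>0$, a number $\beta\le1$ with $\beta\to1$, and functions $w_k:2^{[m]}\to[0,1]$ with the following properties. Here $M_k=(np^{|A_k|})^c$, $w_F=\sum_{k\in F}w_k$, and $S$ is $p$-random.*

*(i) $w_{[K]}\le1$ and $w_k(S)\le\mathbf 1\{A_k\subseteq S\}/M_k$. Also $w_k=w_l$ whenever $A_k=A_l$.*

*(ii) $\mathbb Ew_k(S)=\beta/n$ for every $k$.*

*(iii) For every $F\subseteq[K]$,*

$$n\,\mathbb E\psi(w_F(S))\ge\beta|F|\Big(1+(1-\theta)\big(1-|F|/n\big)\Big).$$

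*Proof.* Define $b$ by $\theta^b=\theta(1-\theta)$, and set $c=1/(2b+2)$ and $\delta=L^{-1/4}$. Let $U$ be $\theta^2p$-random. Let $W$ be an independent $\tilde p$-random set, with $\tilde p$ chosen so that $V=U\cup W$ is $\theta p$-random. Then $\tilde p\ge\theta^bp$, and given $V$, the set $U$ is a thinning of $V$.

Fix $F$, and write

$$X(V)=\sum_{k\in F:\,A_k\subseteq V}\frac1{M_k},\qquad Q(F)=\mathbb E\min\{1,X(V)\}.$$

Call $k\in F$ *long* if $\theta^{|A_k|}\le1/M_k$, and *crowded* if $\Pr\{X(A_k\cup W)<1\}\le\delta$. Let $F'$ consist of the functions in $F$ that are long or crowded.

Given $V$, the probability that $U$ covers a long function is at most $X(V)$. Given any $U$ that covers a crowded function $k$, we have $V\supseteq A_k\cup W$, so the probability that $X(V)<1$ is at most $\delta$. Hence

$$\mu_{\theta^2p}(F')\le\Pr\{X(V)\ge1\}+\mathbb E\big[X(V)\mathbf 1\{X(V)<1\}\big]+\delta\mu_{\theta^2p}(F').$$

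The first two terms on the right sum to $Q(F)$. By (1), therefore,

$$|F'|\le\frac{n+1}{1-\delta}\,Q(F).$$

Next, since $W\subseteq V$,

$$Q(F)\ge\mathbb E\big[X(W)\mathbf 1\{X(W)<1\}\big]=\sum_{k\in F}\frac{\tilde p^{|A_k|}}{M_k}\Pr\{X(A_k\cup W)<1\}.$$

For $k\in F\setminus F'$ we have $\tilde p^{|A_k|}\ge M_k^{-b}p^{|A_k|}$. Its term in the sum is thus at least

$$\delta M_k^{-b-1}p^{|A_k|}=\frac{\delta\,(np^{|A_k|})^{1/2}}{n}\ge\frac1{\delta n}.$$

So $|F\setminus F'|\le\delta nQ(F)$. Adding the two bounds gives, for every $F$,

$$Q(F)\ge\frac{\beta|F|}{n},\qquad\text{where }\beta=\Big(\delta+\frac{1+1/n}{1-\delta}\Big)^{-1}.\tag{5}$$

Now build a flow network. Join the source to each function $k$ with capacity $\beta/n$. Join $k$ to each set $v\supseteq A_k$ with capacity $\Pr\{V=v\}/M_k$, and join each $v$ to the sink with capacity $\Pr\{V=v\}$. A cut whose source side contains exactly the functions in $F$ has capacity at least $\beta(K-|F|)/n+Q(F)\ge\beta K/n$. Some flow therefore saturates all source edges. By averaging, we may assume that it treats functions with the same input set identically.

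Let $\phi_k(v)$ be the flow from $k$ to $v$ divided by $\Pr\{V=v\}$. Generate $V$ by thinning $S$, and define

$$w_k(S)=\mathbb E[\phi_k(V)\mid S].$$

Properties (i) and (ii) follow from the capacities.

For (iii), the variable $\phi_F(V)=\sum_{k\in F}\phi_k(V)$ lies in $[0,1]$ and has mean $x=\beta|F|/n$. Its variance is thus at most $x(1-x)$. Expand it in the orthonormal basis of products of standardized coordinates of $V$. Conditioning on $S$ maps a product of $j$ coordinates to the corresponding product for $S$, multiplied by $(\theta(1-p)/(1-\theta p))^{j/2}\le\theta^{j/2}$. Hence $\operatorname{Var}w_F(S)\le\theta x(1-x)$, and

$$\mathbb E\psi(w_F(S))\ge2x-x^2-\theta x(1-x)=x\big(1+(1-\theta)(1-x)\big).$$

Since $x\le|F|/n$, this proves (iii). □

Because $\psi(w_F(S_i))\le\mathbf 1\{i\in N(F)\}$, property (iii) gives an expected surplus of nodes for every $F$ that is not too large. The next lemma, proved in Appendix A, controls the deviations for all $F$ at once.

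**Lemma 3.** *For fixed $\eta\in(0,1)$, the nonnegative random variable*

$$Z=\max_{F\subseteq[K]}\big\{n\,\mathbb E\psi(w_F(S))-(1+\eta)|N(F)|-\eta|F|\big\}$$

*satisfies $\mathbb EZ=o\big(1+\kappa e^{-(1-\alpha)L}\big)$.*

Sets of size close to $n$ are handled through the nodes that they miss.

**Lemma 4.** *There is a constant $\gamma=\gamma(\epsilon)\in(0,1/2)$ such that w.h.p. no set of more than $(1-\gamma)n$ functions is deficient.*

*Proof.* Fix an integer $J$ for which $a=(1-1/J)/\theta-1$ is positive. Suppose that $F$ is deficient and $|F|=n+1-t$, where $1\le t\le2\gamma n$. Choose a set $T$ of $t$ nodes outside $N(F)$.

Start with $T_0=\emptyset$, and let $G(T_0)$ denote the set of functions covered by no node of $T_0$. While some node of $T$ covers at least $J$ functions of $G(T_0)$, add it to $T_0$. We always have $G(T_0)\supseteq F$, and $K-|F|<t$. The process therefore ends with $|T_0|\le t/J$ and $|G(T_0)|\ge n+1-t$. At that point, each node of $T\setminus T_0$ covers fewer than $J$ functions of $G(T_0)$.

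Fix any $G$ with $|G|\ge n+1-t$. If $S$ covers fewer than $J$ functions of $G$, then its thinning covers none of them with probability at least $(1-\theta)^J$. By (3) and (1),

$$\Pr\{S\text{ covers fewer than }J\text{ functions of }G\}\le\frac{1-\mu_{\theta p}(G)}{(1-\theta)^J}\le\frac{(t/n)^{1/\theta}}{(1-\theta)^J}.$$

There are at most $(2en/t)^t$ choices of $(T,T_0)$. For each choice, $G(T_0)$ is independent of the nodes in $T\setminus T_0$. The probability that a large deficient set exists is thus at most

$$\sum_{1\le t\le2\gamma n}\big[2e(1-\theta)^{-J}(t/n)^a\big]^t.$$

Choose $\gamma$ so that the bracket is at most $1/2$ throughout this range. For each fixed $t$ the bracket tends to zero, so the sum tends to zero. □

*Proof of Lemma 1.* Take $\gamma$ from Lemma 4, and let $\eta=(1-\theta)\gamma/4$. If $F$ is deficient and $|F|\le(1-\gamma)n$, then Lemma 2(iii) gives

$$Z\ge|F|\big(\beta(1+4\eta)-1-2\eta\big)\ge\eta|F|.$$

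Write $y=\kappa e^{-(1-\alpha)L}$. By Lemma 3 and Markov's inequality, w.h.p. $Z\le\eta(1+y)/2$. Deficient sets are nonempty, so $|F|\le2|F|-1\le y$. Lemma 4 excludes the larger sets. □

### B. Below the Threshold

If $L\to0$, then a given function with $d$ inputs is w.h.p. covered by no node, and $P(p)\to0$. The next lemma treats the other cases.

**Lemma 5.** *If $d+np_*^d\to\infty$, then $P((1-\epsilon)p_*)\to0$ for every fixed $\epsilon\in(0,1)$.*

*Proof.* Let $p=(1-\epsilon)p_*$. We may assume that $L=(1-\epsilon)^dnp_*^d$ is bounded away from zero. Then $np_*^d\to\infty$ and $d=O(\log(np_*^d))$.

Suppose first that $p_*=p_{\rm cov}$. Then $\kappa\to\infty$, $L\le(1-\epsilon)\log\kappa$ and $d=O(\log\log n)$. In particular, $Lp\to0$. Let $X$ count the members of $\mathcal A$ that no node holds. We have

$$\mathbb EX=\kappa e^{-L+o(1)}\to\infty.$$

Two distinct members are both counted with probability at most $(1-2p^d+p^{d+1})^n\le e^{-2L+o(1)}$. Chebyshev's inequality gives $X>0$ w.h.p.

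Suppose next that $p_*=p_{\rm load}$. Choose a nonempty $F$ with $\mu_{p_*}(F)=x:=|F|/(n+1)$. Since $\mu_{p_*}(F)\ge p_*^d$, we have $|F|\to\infty$. Put $z=(1-x)^{1-\epsilon}$. By (3), $n-|N(F)|$ stochastically dominates a $\mathrm{Bin}(n,z)$ variable.

The set $F$ is deficient whenever $n-|N(F)|\ge n(1-x)$. We have $z-(1-x)\ge\epsilon xz$ and $1-z\le x$, so Chebyshev's inequality gives

$$\Pr\{F\text{ is not deficient}\}\le\frac1{\epsilon^2nxz}.$$

If $x\le1/2$, then $nxz\ge|F|/4$. Otherwise $nxz\ge n(n+1)^{\epsilon-1}/2$. Both bounds tend to infinity. □

*Completion of the proof of Theorem 1.* Condition (4) implies the hypothesis of Lemma 5, since $\rho\ge\log2$. This proves sharpness. If $p/p_*\to0$, then along subsequences either $np_*^d\to\infty$ and Lemma 5 applies, or $np_*^d$ is bounded and $L\to0$. So $p_*$ is always a threshold.

Finally, suppose that $r$ is bounded and (4) fails. Then $d$ and $np_*^d$ are bounded along a subsequence. At $p=3p_*/2$, a given function with $d$ inputs is uncovered with probability $(1-p^d)^n$, which is bounded away from zero on that subsequence. Hence $p_*$ is not sharp. □

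### C. The Critical Window

When coverage strictly dominates load, the transition can be described more finely.

**Theorem 2.** *Let $d$ be fixed, $r=1$ and $\kappa\to\infty$. Suppose that $p_{\rm load}\le(1-\epsilon)p_{\rm cov}$ for a fixed $\epsilon\in(0,1)$. If $np^d=\log\kappa+x$ for a fixed real $x$, then $P(p)\to\exp(-e^{-x})$.*

*Proof.* Since $p/p_{\rm cov}\to1$, Lemma 1 applies. With $\alpha=1/(4d)$, it shows that w.h.p. every deficient set has size at most $s_0=n^{1/(3d)}$.

A function with fewer than $d$ inputs is covered by a binomial number of nodes with mean at least $np^{d-1}\ge n^{1/d}$. By the Chernoff bound, w.h.p. each such function is covered by more than $s_0$ nodes. We therefore need only consider sets of functions with $d$ inputs.

Let $F$ be a minimal deficient set of size $s$, where $2\le s\le s_0$. Minimality implies that $|N(F)|=s-1$ and that every node of $N(F)$ covers at least two functions of $F$. A given node does so with probability at most $s^2p^{d+1}$. Also $\mu_p(F)\ge sp^d(1-sp)$. Since $Ls_0^2p\to0$, the expected number of such sets is at most

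$$\sum_{2\le s\le s_0}\kappa^s(ns^2p^{d+1})^{s-1}e^{-(n-s)sp^d(1-sp)}\le\sum_{s\ge2}(2e^{-x})^s(Ls_0^2p)^{s-1}=o(1).$$

Thus $P(p)=\Pr\{X=0\}+o(1)$, where $X$ counts the uncovered functions with $d$ inputs. For fixed $j$, the $j$th factorial moment of $X$ is

$$(1+o(1))\,\kappa^j\big(1-jp^d+O(p^{d+1})\big)^n\to e^{-jx}.$$

So $X$ converges in distribution to a Poisson variable of mean $e^{-x}$. □

## IV. THE GAIN OVER A FIXED ASSIGNMENT

To measure the gain from flexibility, we first express the threshold through degrees.

### A. Evaluating the Threshold

**Theorem 3.** *Let $K\le(1-\gamma)n$ for a fixed $\gamma\in(0,1)$.*

*(a) For every workload, $q_0\le p_{\rm load}\le2dq_0/\gamma$, where*

$$q_0=\max_{C\ne\emptyset}\Big(\frac{\deg(C)}{n+1}\Big)^{1/|C|}.$$

*(b) Suppose that the input sets are distinct pairs and $K\to\infty$. Let $\Delta_1\ge\dots\ge\Delta_m$ be the degrees of the messages, and put*

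$$\Gamma_t=\Delta_1+\dots+\Delta_t-\binom t2,\qquad q_1=\max_{t\in[m]}\Big\{1-\Big(1-\frac{\Gamma_t}{n+1}\Big)^{1/t}\Big\}.$$

*Then $\max\{\sqrt{\log K/n},\,q_1\}$ is a sharp threshold.*

*Proof.* (a) The lower bound is (2). For the upper bound, we may assume that $p=2dq_0/\gamma<1$. Let $|F|=s\ge1$ and $X=\sum_{k\in F}p^{-|A_k|}\mathbf 1\{A_k\subseteq S\}$. Then $\mathbb EX=s$, and

$$\mathbb EX^2=\sum_{k,l\in F}p^{-|A_k\cap A_l|}\le s^2+s(n+1)\big((1+q_0/p)^d-1\big)\le s^2+\gamma s(n+1)\le s(n+1).$$

Hence $\mu_p(F)\ge(\mathbb EX)^2/\mathbb EX^2\ge s/(n+1)$.

(b) At least $\Gamma_t$ functions read one of the $t$ messages of largest degree, so $\Gamma_t\le K$. A node covers one of these functions with probability at most $1-(1-p)^t$. Thus $p_{\rm load}\ge q_1$.

By Theorem 1, it remains to show that $p_{\rm load}\le p:=(1+\epsilon)\max\{p_{\rm cov},q_1\}$ for each fixed $\epsilon\in(0,1)$. We may assume that $p<1$. Note that $L=np^2\to\infty$.

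Let $|F|=s\ge1$ and $x=s/(n+1)\le1-\gamma$. Call a message *heavy* if at least $L^{3/4}/p$ functions of $F$ read it. The number $t$ of heavy messages is at most $2spL^{-3/4}$. Hence $t^2\le4sL^{-1/2}$ and $tp\le2L^{1/4}$. Let $F_0$ consist of the functions in $F$ that read no heavy message.

Suppose that $|F_0|\ge L^{-1/8}s$, and let $X$ count the functions of $F_0$ covered by $S$. Then $\mathbb EX\ge L^{7/8}x$ and $\mathbb EX^2\le\mathbb EX\,(3L^{3/4}+\mathbb EX)$. It follows that

$$\mu_p(F)\ge\frac{x}{3L^{-1/8}+x}\ge x.$$

Otherwise $t\ge1$ and $\Gamma_t\ge s-|F_0|-t^2\ge(1-\delta)s$, where $\delta=L^{-1/8}+4L^{-1/2}$. Since $1-p\le(1-q_1)^{1+\epsilon}$, the probability that $S$ contains a heavy message is at least

$$1-\big(1-(1-\delta)x\big)^{1+\epsilon}\ge(1+\epsilon\gamma)(1-\delta)x.$$

Each heavy message is paired in $F$ with at least $L^{3/4}/p-t$ messages that are not heavy. Given that $S$ contains a heavy message, it therefore covers a function of $F$ with probability at least $1-\exp(2L^{1/4}-L^{3/4})$. Again $\mu_p(F)\ge x$ for large $n$, uniformly in $F$. □

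### B. Comparison of the Regimes

Suppose that the input sets are distinct pairs, $K\to\infty$ and $K\le n/2$. The inequality $1-(1-y)^{1/t}\le y/(t(1-y))$, valid for $0\le y<1$, gives

$$\frac{\Delta_1}{n+1}\le q_1\le\frac{\Delta_1}{n+1-K}.$$

This leads to the following picture.

1) If $\Delta_1\le\frac12\sqrt{n\log K}$, the threshold $\sqrt{\log K/n}$ of [1] remains valid and is sharp with constant one. If $\Delta_1=o(\sqrt{n\log K})$, then Theorem 3(a) shows that Theorem 2 applies as well.

2) If $\Delta_1/\sqrt{n\log K}\to\infty$, load takes over. The sharp threshold is $q_1=\Theta(\Delta_1/n)$, which is asymptotic to $\Delta_1/n$ when $K=o(n)$.

3) An assignment to distinct nodes that is fixed in advance avoids shuffling with probability $p^{2K}$, so it requires $p\to1$. The flexible threshold tends to zero exactly when $\Delta_1=o(n)$.

## V. RELATED WORK

The model and the threshold question come from [1]. Under the assumptions made there, $r=O(1)$, $\kappa=\Theta(K)$ and, by Theorem 3(a), $p_{\rm load}=O(n^{-1/2})$. Theorem 1 therefore contains and sharpens [1, Thm. 1]. That paper also studies coded transmissions below the threshold, which we do not consider. Much of the work on coded distributed computing, such as [3], lets the designer choose the placement. So does the recent work of Maheri, Namboodiri and Elia [4] on tasks with $d$ inputs. Wang and Wu [5] instead take both the placement and the function assignment as given.

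For disjoint input sets of equal size, the coverage graph has independent edges, and the case $K=n$ is the classical matching problem of Erdős and Rényi [6]. For overlapping sets, the closest result we know besides [1] is due to Bollobás, Janson and Scott [7, Lemma 5]. In our notation, it gives a perfect matching when $K=n\le m\le n^{O(1)}$, all message degrees are at most $n^{1-\Omega(1)}$, $p$ is bounded away from zero, and $d(1-p)$ is at most a small multiple of $\log m$. This is a sufficient condition and does not locate the threshold. Their proof, like ours, compares two densities by randomly deleting elements. The theorem of Park and Pham [8] applies to every increasing property, but locates its threshold only within a logarithmic factor.

Several of our tools are standard. The variance estimate in Lemma 2 is the tensorization of maximal correlation [9]. The greedy selection in Lemma 4 is a fingerprint argument in the style of Kleitman and Winston [10]. Appendix A uses symmetrization and the contraction principle [11].

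## APPENDIX A
## PROOF OF LEMMA 3

We treat one small block of nodes at a time. Its deviation is bounded by a sum of terms, one for each function. The functions with a positive term are rare and well separated, so the nodes outside the block can compensate for them.

**Step 1: Linearization.** Partition the nodes into $g=\lceil8/\alpha\rceil$ blocks, each of size at most $\alpha n/4$, and let $\zeta=\eta/g$. For a block $I$, put $H(F)=\zeta|F|+\zeta|N(F)\setminus I|$ and

$$Z_I=\max_F\Big\{\sum_{i\in I}\big(\mathbb E\psi(w_F(S))-\psi(w_F(S_i))\big)-H(F)\Big\}.$$

Since $\sum_{i=1}^n\psi(w_F(S_i))\le|N(F)|$, we have $Z\le\sum_IZ_I$. It suffices to bound $\mathbb EZ_I$ for one block.

Condition on the nodes outside $I$, so that $H$ is deterministic. By Jensen's inequality, replacing each expectation by an independent sample can only increase the expected maximum. The resulting differences are symmetric, so we may multiply them by independent uniform signs $\sigma_i$. Splitting the maximum into two parts, each with $H/2$, gives

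$$\mathbb EZ_I\le\mathbb E\max_F\Big\{2\sum_{i\in I}\sigma_i\psi(w_F(S_i))-H(F)\Big\}.$$

The function $2\psi$ is $4$-Lipschitz on $[0,1]$. Thus, for any reals $v_F$, any $y_F\in[0,1]$ and a uniform sign $\sigma$,

$$\mathbb E\max_F\{v_F+2\sigma\psi(y_F)\}\le\tfrac12\max_{F,G}\{v_F+v_G+4|y_F-y_G|\}=\mathbb E\max_F\{v_F+4\sigma y_F\}.$$

Apply this to one sign at a time. With $\xi_k=4\sum_{i\in I}\sigma_iw_k(S_i)$, we obtain

$$\mathbb EZ_I\le\mathbb E\max_F\Big\{\sum_{k\in F}(\xi_k-\zeta)-\zeta|N(F)\setminus I|\Big\}.\tag{6}$$

We now remove the conditioning. The variables $\xi_k$ are independent of the nodes outside $I$.

**Step 2: Individual functions.** For $R\subseteq[K]$, write $\xi_R=\sum_{k\in R}\xi_k$. Independence of the nodes gives

$$\mathbb Ee^{\lambda\xi_R}\le\exp\big(n\,\mathbb E[\cosh(4\lambda w_R(S))-1]\big).\tag{7}$$

Set $\tau=\zeta/64$ and $u=16\tau^2=\tau\zeta/4$. Lemma 2(i) and (ii), with $\cosh y-1\le y^2$ for $|y|\le1$, imply

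$$n\,\mathbb E[\cosh(4\tau M_kw_k(S))-1]\le uM_k.\tag{8}$$

Let $Y_k=(\xi_k-\zeta)_+$. By (7) and (8), $\Pr\{Y_k>y\}\le e^{-3uM_k-\tau M_ky}$ for $y\ge0$. Since $M_k\ge L^c\to\infty$, integration gives

$$\mathbb EY_k\le\|Y_k\|_2\le e^{-uM_k}.\tag{9}$$

By (2), $p\ge(1+\epsilon)(n+1)^{-1/d}$. If $|A_k|<d$, then

$$np^{|A_k|}\ge np^{d-1}\ge\tfrac12(1+\epsilon)^{d-1}n^{1/d}\ge\exp\big(\Omega(\sqrt{\log n})\big).$$

So $M_k/\log n\to\infty$ uniformly over these $k$, and

$$\sum_{k:\,|A_k|<d}\mathbb EY_k=o(1).\tag{10}$$

Functions with $d$ inputs have $M_k=M:=L^c$. By (2), $L\ge(1+\epsilon)^dr/2$, so

$$r\le2L,\qquad d=O(\log L)=o(M).\tag{11}$$

For $A\in\mathcal A$, let $F_A=\{k:A_k=A\}$ and $Y_A=\sum_{k\in F_A}Y_k$. The $\xi_k$ with $k\in F_A$ are equal, so $Y_A\le(\xi_{F_A})_+$. By (9) and (11),

$$\|Y_A\|_2\le re^{-uM}\le e^{-uM/2}.\tag{12}$$

If $\log\kappa\le uM/4$, then (6), (10) and (12) give $\mathbb EZ_I\le\sum_k\mathbb EY_k=o(1)$, and we are done. Assume from now on that $\log\kappa>uM/4$.

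**Step 3: Separation.** Let $\mathcal B=\{A\in\mathcal A:Y_A>0\}$, and for $A\in\mathcal A$ put

$$D_A=\sum_{A'\in\mathcal B\setminus\{A\}}p^{|A'\setminus A|}.$$

We claim that

$$\Pr\{D_A>\alpha/4\}\le\kappa^{-4}.\tag{13}$$

Our assumption and $\kappa\le n$ give $\log L=O(\log\log n)$. Hence $d=O(\log\log n)$ and $\log(1/p)\ge(\log n)/(2d)$. Let $h=\lceil2\log\kappa/(uM)\rceil$. Then $h=O((\log n)/M)$, so by (11) both $h$ and $\log L$ are $o(\log(1/p))$. Consequently,

$$Lh^2e^hp\to0.\tag{14}$$

Take $h$ distinct members of $\mathcal A$, and let $R$ contain one function for each. If $S$ covers at most one function of $R$, then

$$\cosh(4\tau Mw_R(S))-1=\sum_{k\in R}\big(\cosh(4\tau Mw_k(S))-1\big).$$

The probability that $S$ covers two or more is at most $h^2p^{d+1}$, and the left side never exceeds $e^h$. Thus (7), (8) and (14) give $\mathbb Ee^{\tau M\xi_R}\le2e^{uMh}$. If all $h$ sets lie in $\mathcal B$, then $\xi_R>\zeta h$. This has probability at most $2e^{-3uMh}$.

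Each term of $D_A$ is at most $p$, and $hp\to0$. So if $D_A>\alpha/4$, the sum of $\prod_{j=1}^hp^{|A'_j\setminus A|}$ over ordered $h$-tuples of distinct members of $\mathcal B\setminus\{A\}$ is at least $(\alpha/8)^h$. On the other hand, (2) gives

$$\sum_{A'\in\mathcal A}p^{|A'\setminus A|}\le\sum_{C\subseteq A}\deg(C)\,p^{d-|C|}\le2^{d+1}L.$$

By Markov's inequality and (11),

$$\Pr\{D_A>\alpha/4\}\le2\,(2^{d+4}L/\alpha)^he^{-3uMh}\le e^{-2uMh}\le\kappa^{-4},$$

which proves (13).

**Step 4: Compensation.** For $A\in\mathcal A$, let $P_A$ count the nodes outside $I$ that hold $A$ and no other member of $\mathcal B$. For different $A\in\mathcal B$, these sets of nodes are disjoint. Hence (6) and (10) imply

$$\mathbb EZ_I\le o(1)+\sum_{A\in\mathcal A}\mathbb E(Y_A-\zeta P_A)_+.\tag{15}$$

Condition on the sets and signs in $I$, which determine $\mathcal B$, $Y_A$ and $D_A$. Then $P_A$ is binomial, with at least $(1-\alpha/4)n$ trials and success probability at least $p^d(1-D_A)$. If $D_A\le\alpha/4$, its mean is at least $(1-\alpha/2)L$. In that case, with $\ell=\log(4/\alpha)$ and $\nu=\alpha/(4\ell)$, the conditional probability that $P_A\le\nu L$ is at most

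$$\exp\big(\ell\nu L-(1-e^{-\ell})(1-\alpha/2)L\big)\le e^{-(1-\alpha)L}.$$

Using (13) and the Cauchy–Schwarz inequality on the event $D_A>\alpha/4$, we get

$$\mathbb E(Y_A-\zeta P_A)_+\le\kappa^{-2}\|Y_A\|_2+e^{-(1-\alpha)L}\,\mathbb EY_A+\mathbb E(\xi_{F_A}-\zeta\nu L)_+.$$

By (12), the first two terms contribute $o(1+\kappa e^{-(1-\alpha)L})$ to (15).

For the third term, convexity gives $\cosh(4\lambda w)-1\le w(\cosh4\lambda-1)$ for $w\in[0,1]$. Also $n\,\mathbb Ew_{F_A}(S)\le r$. Thus (7) and $y_+\le e^{\lambda y}/\lambda$ show that, for every $\lambda>0$,

$$\mathbb E(\xi_{F_A}-\zeta\nu L)_+\le\lambda^{-1}\exp\big(r(\cosh4\lambda-1)-\lambda\zeta\nu L\big).$$

Since $L/\rho\to\infty$, we may assume that either $r=o(L)$ or $\log\kappa=o(L)$. In the first case, $\lambda=2/(\zeta\nu)$ makes the bound $o(e^{-L})$. In the second case, because $r\le2L$, a sufficiently small fixed $\lambda$ makes it $e^{-\Omega(L)}=o(1/\kappa)$. Summing over $A\in\mathcal A$ in (15) gives $\mathbb EZ_I=o(1+\kappa e^{-(1-\alpha)L})$ in both cases. □
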